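# The Cost of Learning to Control One Volatility: Lower Bounds, Algorithms and a Sharp Smallness Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Wang, Zhang and Zhou learn entropy-regularized stochastic controls from trajectory and reward queries. They treat drift control in any dimension, but volatility control only in dimension one, when its size $\varepsilon$ is small. We determine how far the second result can be extended at a reasonable cost. In dimension $d$, with $\varepsilon=d^{-\nu}$, learning one optimal value to a small fixed accuracy takes $\exp(d^{1-2\nu+o(1)})$ queries if $0<\nu<1/2$, and polynomially many if $\nu>1/2$. For each fixed small $\varepsilon>0$ it takes $\exp(d^{1+o(1)})$. The lower bounds apply to all randomized adaptive algorithms. They hold when the drift is zero, the covariance is known, diagonal and Lipschitz, and a scalar action changes the variance of a single coordinate. Neither a short horizon nor a large discount rate removes them.

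**Keywords.** Stochastic control, reinforcement learning, entropy regularization, controlled diffusion coefficients, query complexity.

## 1 Introduction

A central promise of reinforcement learning (RL) is to solve control problems whose coefficients are unavailable and whose state space is too large for a grid. In continuous time, a standard framework is the exploratory formulation of Wang, Zariphopoulou and Zhou [16], in which actions are randomized and their entropy is rewarded.

Within this framework, Ma, Wang, Zhang and Zhou [11] consider a learner who knows the diffusion coefficient, and who accesses the drift and the running reward only through queries. For drift control they obtain error estimates in any dimension and report experiments up to $d=100$. For a controlled covariance $\Sigma_0(x)+\Sigma_1(x,a)$, their Theorem 6.4 requires $d=1$, a large discount rate, and the *smallness assumption* $|\Sigma_1|\le\varepsilon$. They leave the multi-dimensional case open. A related smallness assumption appears in the analysis of policy iteration by Tran, Wang and Zhang [14]. Deng, Wang, Yu and Zhang [4] recently proved convergence of policy iteration without it, for a known model in fixed dimension.

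It is natural to hope that a small volatility control adds little to the cost of learning, particularly if it acts on only one coordinate. We show that this is false. Let $N$ be the number of queries needed to learn one optimal value to a small fixed accuracy, with bounds and Lipschitz constants that do not grow with $d$. Theorems 3.3 and 4.5 give the following.

| Size of the volatility control | Number of queries |
|---|---|
| fixed $\varepsilon\in(0,1/10]$ | $c\varepsilon^2d/\ln^5d\le\ln N\le Cd\ln d$ |
| $\varepsilon=d^{-\nu}$ with $0<\nu<1/2$ | $\ln N=d^{1-2\nu+o(1)}$ |
| $\varepsilon\ge d^{-1/2}\ln^4d$ | $N$ is superpolynomial in $d$ |
| $\varepsilon\le d^{-1/2}\ln^{-2}d$, including drift control | $N\le d^C$ |

Thus the smallness assumption that permits polynomial cost is $\varepsilon\lesssim d^{-1/2}$, up to logarithms. In our hard example the controlled coordinate is an autonomous one-dimensional diffusion of the kind treated in [11, §6]. The difficulty comes from the uncontrolled coordinates, which amplify and store what the controller does.

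Lower bounds for dynamic programming go back to Chow and Tsitsiklis [3]. Hiding a reward at the end of one of many action sequences is the argument of Kearns, Mansour and Ng [9]; see Belomestny [1] and [17] for recent Lipschitz versions. These are discrete-time results, in which deterministic moves record the actions. We use the same final step. What is new is a way to record almost $\varepsilon^2d$ bits in a uniformly elliptic martingale, within a fixed time, through one weakly controlled variance. In continuous time, Hutzenthaler and Nguyen [7] prove a curse of dimensionality for one family of algorithms. We know of no earlier superpolynomial lower bound for all algorithms when a single volatility is controlled.

On the positive side, dimension-free bounds are known for discounted entropy-regularized Markov decision processes [6, 12]. Polynomial bounds are known for heat equations with gradient-dependent nonlinearities [18]. Jia, Ouyang, Pham and Zhou [8] give a learning method for fully nonlinear equations under a different data model. Our upper bounds concern fixed accuracy and count only queries. Their role is to match the lower bound within the same class of problems.

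In §2 we define the problem and outline the proofs. The lower bound is in §3, the upper bounds are in §4, and §5 concludes. Two technical proofs are deferred to the Appendix.

## 2 Problem Formulation

**Notations.**

- $|\cdot|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_0$ is the uniform norm of a function.
- The action space is $A=[0,1]$. For a probability density $\pi$ on $A$, put $\mathcal H(\pi)=-\int_A\pi\ln\pi\,da\le0$ and $\tilde f(\cdot,\pi)=\int_Af(\cdot,a)\pi(a)\,da$.
- For a path $f$ on $[0,T]$, put $\operatorname{osc}(f,h)=\sup_{|t-s|\le h}|f_t-f_s|$.

The horizon $T>0$ and the temperature $\lambda>0$ are fixed, and $d$ is always sufficiently large. Constants $c,C>0$ never depend on $d$, $\varepsilon$ or the coefficients.

### 2.1 Entropy-regularized control and its query complexity

Write the covariance as $\Sigma(t,x,a)=\Sigma_0(t,x)+\Sigma_1(t,x,a)$. The exploratory problem is

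$$
\begin{gathered}
dX_t=\tilde b(t,X_t,\pi_t)\,dt+\tilde\Sigma(t,X_t,\pi_t)^{1/2}dB_t,\qquad X_0=0\in\mathbb R^d,\\
J(\pi)=\mathbb E\Big[g(X_T)+\int_0^T\big(\tilde r(t,X_t,\pi_t)+\lambda\mathcal H(\pi_t)\big)dt\Big],\qquad u^*=\sup_\pi J(\pi).
\end{gathered}
$$

The supremum is over progressively measurable densities on arbitrary filtered spaces carrying a Brownian motion. Under the next assumption it is attained by a feedback policy [4, Theorem 2.1], so it agrees with the feedback formulation of [11].

**Assumption 2.1.** For some $\varepsilon\in[0,1/10]$:

(i) $|b|,|r|,|g|\le1$, and both $\Sigma_0$ and $\Sigma$ lie between $\frac12I_d$ and $2I_d$.

(ii) Each $f\in\{b,r,g,\Sigma_0,\Sigma\}$ satisfies
$$\|f(t,x,a)-f(t',x',a')\|\le|t-t'|^{1/2}+|x-x'|+|a-a'|.$$

(iii) $|\Sigma_1|\le\varepsilon$.

The data model is that of [11, Assumption 3.3].

**Assumption 2.2.** The functions $\Sigma_0,\Sigma_1,g$ are known. A query at any $(t,x,a)$ returns $r(t,x,a)$ and a fresh trajectory on $[t,T]$, started at $x$ under the constant action $a$.

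Let $N(d,\varepsilon,\eta)$ be the least number of queries with which a randomized adaptive algorithm can estimate $u^*$ within $\eta$, with probability at least $2/3$, for every problem satisfying Assumption 2.1. Computation between queries is free.

**Remark 2.3.** The constants in [11] may depend on $d$, so the choice of matrix norm is immaterial there. We use the operator norm in (i) and (ii) so that $I_d$, and common-factor models such as $f(x_1)I_d$, have constants independent of $d$. In the lower bound $\Sigma_1$ has rank one, so both norms agree in (iii). Regularity in $a$ is needed only for the upper bounds. Unlike [11], we prescribe no bound on the derivatives of the value function, and we do not claim dimension-free bounds on them in our example.

### 2.2 Plan of the proofs

Suppose that $n$ coordinates have variances $1-2\alpha F_t\cos(\omega x_i+\varphi_i)$. The average of these cosines, divided by $\alpha$, follows the input $F_t$ with response time of order $\omega^{-2}$ and noise of order $1/(\alpha\sqrt n)$. We call such a block a *cell*. For inputs of order one, the Lipschitz condition allows $\alpha\approx1/\omega$. Hence a reliable cell with response time $h$ needs about $1/h$ coordinates.

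A binary tree of cells, each twice as slow as its parent, can distribute a stream of $m$ bits to $m$ slow leaves. Every level uses about $m$ coordinates. A control of size $\varepsilon$ is too weak to drive the root, so we precede the root by a chain of faster cells, using about $m/\varepsilon^2$ coordinates. This gives $m\approx\varepsilon^2d$.

For the upper bounds, a coupling replaces volatility control of size $\varepsilon$ by drift control of size $\varepsilon\sqrt d$. On time windows much shorter than $1/(\varepsilon^2d)$, the control is then a small perturbation that can be computed recursively. The total cost is exponential in the number of windows.

## 3 The Lower Bound

In this section $\ell=\ln d$ and $d^{-1/2}\ell^4\le\varepsilon\le1/10$. We take $b=0$ and $g=0$. All coefficients are smooth and independent of time.

### 3.1 The environment

The small constants $c_0,c_1\in(0,1)$ will be fixed in Lemma 3.1. Put $\beta=\varepsilon/(50\sqrt{1+\lambda})$. Let $m=2^{k_+}$ be the largest power of two not exceeding $c_1\beta^2d/\ell^5$, and let $k_-$ be the least integer with $2^{k_-}\ge\ell/\beta^2$. Set

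$$h=\frac T{9m},\qquad \Omega=\frac{\ell}{\beta\sqrt h},\qquad n_*=\lceil\ell^2/h\rceil.$$

For each *level* $-k_-\le k\le k_+$, set

$$
\begin{gathered}
h_k=2^kh,\qquad \omega_k=4/\sqrt{h_k},\qquad \gamma_k=8/h_k,\qquad R_k=\max(1,2^{-k/2}),\\
\alpha_k=c_0\sqrt{h_k}/R_k,\qquad n_k=\lceil\ell^4/(c_0^2h_k)\rceil .
\end{gathered}
$$

Note that $k_\pm\le C\ell$, $h\le C\ell^{-3}$, and $\alpha_k\sqrt{n_k}\ge\ell^2/R_k$.

We reserve the following disjoint sets of coordinates.

- The controlled coordinate is $x_1$.
- A set of $n_*$ coordinates forms the *clock*. We write $\tau(x)$ for the average of their squares.
- Each level $k\le0$ has one cell of $n_k$ coordinates. If $k>-k_-$, its parent is the cell at level $k-1$.
- Each level $k\ge1$ has $2^k$ cells of $n_k$ coordinates, indexed by residues modulo $2^k$. We write $c(k,j)$ for the cell of residue $j$. Its parent is $c(k-1,j)$, where $c(0,j)$ is the cell at level zero.

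The parent of a cell $c$ is denoted by $c^-$. Give the coordinates of a level-$k$ cell the phases $\varphi_i=2\pi i/n_k$, $i=1,\dots,n_k$, and define its output

$$Y_c(x)=\frac1{\alpha_kn_k}\sum_{i\in c}\cos(\omega_kx_i+\varphi_i).$$

Fix three smooth functions, each with compactly supported derivative:

- $\chi$ takes values in $[0,1]$, is supported in $[1.1,1.9]$, and equals $1$ on $[1.2,1.8]$.
- $\psi$ satisfies $|\psi|\le4$, and $\psi(y)=y$ for $|y|\le3$.
- $\phi$ is odd, $|\phi|\le1$, and $\phi(y)=1$ for $y\ge e^{-72}$.

For $k\ge0$ and $0\le j<m$, define the gate $\chi_{k,j}(x)=\chi\big((\tau(x)-4jh)/h_k\big)$. At level $k$, gates whose indices are congruent modulo $2^k$ have disjoint supports. The input of a level-$k$ cell is

$$
F_c=\begin{cases}
\beta^{-1}\cos(\Omega x_1),&k=-k_-,\\
R_{k-1}\,\psi(Y_{c^-}/R_{k-1}),&-k_-<k\le0,\\
\phi(Y_{c^-})\sum_{j:\,c(k,j)=c}\chi_{k,j},&k\ge1.
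\end{cases}
$$

The covariance is diagonal, with

$$\Sigma_{11}=1+\varepsilon(a-\tfrac12),\qquad \Sigma_{ii}=1-2\alpha_kF_c(x)\cos(\omega_kx_i+\varphi_i)\quad(i\in c).\tag{3.1}$$

All other diagonal entries equal $1$. We take $\Sigma_1=\varepsilon a\,e_1e_1^\top$.

Finally, put $\Theta(x)=\big(\phi(Y_{c(k_+,j)}(x))\big)_{0\le j<m}$. For $\theta\in\{-1,1\}^m$, define

$$r_\theta(x)=\chi\big(1.5+|\Theta(x)-\theta|^2\big).$$

These $2^m$ rewards have disjoint supports, and $r_\theta=1$ wherever $\Theta=\theta$.

**Lemma 3.1.** *There are $c_0,c_1$, depending only on $T$, for which the construction uses at most $d$ coordinates and satisfies Assumption 2.1 with $r=0$ or $r=r_\theta$.*

**Proof.** In all three cases $|F_c|\le6R_k$. Hence

$$|\Sigma_{ii}-1|\le12c_0\sqrt{h_k}\quad(i\in c).\tag{3.2}$$

We also have $|\nabla Y_c|\le\omega_k/(\alpha_k\sqrt{n_k})\le4R_k/(\ell^2\sqrt{h_k})$. On the support of a gate $\tau\le T$, so
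$$|\nabla\chi_{k,j}|\le C\sqrt{T/n_*}/h_k\le C/\sqrt{h_k}.$$
At $k=-k_-$ we have $\Omega/\beta\le2^{k_-}/\sqrt h=R_k/\sqrt{h_k}$.

It follows that $|\nabla F_c|\le CR_k/\sqrt{h_k}$ for every cell. Therefore $|\nabla\Sigma_{ii}|\le Cc_0$, with $C$ depending only on $T$. Choose $c_0$ so that $Cc_0\le1$ and $13c_0\sqrt T\le1/2$. Since $\Sigma$ is diagonal, all conditions on $\Sigma$ and $\Sigma_0$ hold.

The components of $\Theta$ depend on disjoint sets of coordinates, and $h_{k_+}=T/9$. Thus $\Theta$ and $r_\theta$ are $C\ell^{-2}$-Lipschitz.

The number of coordinates used is at most $C\ell^4(2^{k_-}+k_+)/h\le C\ell^5m/\beta^2\le Cc_1d$. This fixes $c_1$. ∎

### 3.2 Writing a message into the state

For $\theta\in\{-1,1\}^m$, put $G=\sum_j\theta_j\chi_{0,j}$, so that $|G|\le1$. Consider the smooth feedback policy

$$\pi_\theta(x,a)=1-\frac{24\beta}\varepsilon\,G(x)\cos(\Omega x_1)\,(a-\tfrac12).$$

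This is a positive probability density. Using $\int\pi\ln\pi\le\int(\pi-1)^2$, we get

$$\tilde\Sigma_{11}(x,\pi_\theta)=1-2\beta G(x)\cos(\Omega x_1),\qquad \lambda\mathcal H(\pi_\theta)\ge-\frac{48\lambda\beta^2}{\varepsilon^2}\ge-\frac1{50}.\tag{3.3}$$

**Proposition 3.2.** *Under $\pi_\theta$, with probability at least $0.9$, we have $\Theta(X_t)=\theta$ for all $t\in[7T/9,T]$.*

**Proof.** All functions of $x$ are evaluated along $X$. Let $M$ be a continuous martingale with $d\langle M\rangle\le v\,dt$, where $v$ is constant. Apply the exponential martingale inequality on each interval of a grid of mesh $h_k$. Since $T/h_k\le Cd$, outside an event of probability $d^{-2}$ we have

$$\operatorname{osc}(M,h_k)\le C\sqrt{\ell vh_k}\quad\text{for all levels }k.\tag{3.4}$$

We use this for at most $3d$ martingales, and argue pathwise on the event where all these bounds hold.

For a continuous semimartingale $f$ and $\gamma\ge1/h_k$, integration by parts gives

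$$\Big|\int_0^te^{-\gamma(t-s)}df_s\Big|=\Big|\int_0^\infty\gamma e^{-\gamma s}\big(f_t-f_{(t-s)^+}\big)ds\Big|\le2\operatorname{osc}(f,h_k).\tag{3.5}$$

Write $\kappa_k(t)=\gamma_ke^{-\gamma_kt}$, and let $*$ denote convolution on $[0,\infty)$.

*Step 1: the clock.* The process $\tau_t-t$ is a martingale with quadratic variation rate $4\tau_t/n_*$. Stop it when $\tau$ reaches $2T$. By (3.4), its oscillation at scale $h$ is at most $Ch/\sqrt\ell$. Hence the stopping does not occur before $T$, and

$$|\tau_t-\tau_s-(t-s)|\le(|t-s|+h)/100.\tag{3.6}$$

In particular, the first time $T_j$ at which $\tau=4jh$ satisfies $T_j\le5mh$ for every $j<m$.

*Step 2: the controlled coordinate.* For $z=1,2$, let $U^z_t=\int_0^t\cos(z\Omega X^1_s)\tilde\Sigma_{11}\,ds$. Itô's formula for $\cos(z\Omega X^1)$ and (3.4) give

$$\operatorname{osc}(U^z,h_k)\le\frac4{\Omega^2}+\frac{C\sqrt{\ell h_k}}\Omega\le C\beta\sqrt{hh_k/\ell}.\tag{3.7}$$

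The last inequality uses $h_k\ge\beta^2h/(2\ell)$. Put $p=2\cos^2(\Omega X^1)=1+\cos(2\Omega X^1)$. By (3.3),

$$\beta^{-1}\cos(\Omega X^1)\,dt=pG\,dt+\beta^{-1}dU^1.\tag{3.8}$$

Moreover, on every interval $I$ of length $0.4h$,

$$\int_Ip\,dt\ge(1-2\beta)|I|-\operatorname{osc}(U^2,h)\ge|I|/2.\tag{3.9}$$

*Step 3: one cell.* For a level-$k$ cell, put $q_c=\frac2{n_k}\sum_{i\in c}\cos^2(\omega_kX^i+\varphi_i)$. The choice of phases gives $Y_c=0$ and $q_c=1$ at time zero. By Itô's formula and (3.1),

$$dY_c=-\gamma_k(Y_c-q_cF_c)\,dt+dM_c,\qquad d\langle M_c\rangle\le\frac{CR_k^2}{\ell^4h_k}\,dt.\tag{3.10}$$

Now $q_c-1$ is the average of $\cos(2\omega_kX^i+2\varphi_i)$ over the cell. Therefore
$$d(q_c-1)=-4\gamma_k(q_c-1+e_c)\,dt+dM_c',$$
where $|e_c|\le12c_0\sqrt{h_k}$ by (3.2), and $d\langle M_c'\rangle\le C\ell^{-4}dt$. From (3.4) and (3.5),

$$|q_c-1|\le13c_0\sqrt{h_k}\le1/2.\tag{3.11}$$

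*Step 4: the amplifier.* In this step we index the cells at levels $k\le0$ by their level. Define
$$dE_i=(q_i-1)F_i\,dt+\gamma_i^{-1}dM_i+\mathbf 1_{\{i=-k_-\}}\beta^{-1}dU^1.$$
For $i,k\le0$ we have $R_i\sqrt{h_i}=\sqrt h$ and $h_k\le C\ell^{-3}$. So the first two terms have oscillation at scale $h_k$ at most
$$C\sqrt h\,h_k+C\ell^{-3/2}\sqrt{hh_k}\le C\ell^{-3/2}\sqrt{hh_k}.$$
Summing over the levels and using (3.7), we get

$$\sum_{i\le0}\operatorname{osc}(E_i,h_k)\le C\sqrt{hh_k/\ell},\qquad k\le0.\tag{3.12}$$

We prove by induction that $|Y_k|\le3R_k$ on $[0,T]$. If this holds at all levels $i<k$, then $F_{i+1}=Y_i$ at those levels. Put $\bar\kappa_k=\kappa_{-k_-}*\cdots*\kappa_k$. Equations (3.8) and (3.10) give

$$Y_k=\bar\kappa_k*(pG)+\sum_{i\le k}(\kappa_i*\cdots*\kappa_k)*dE_i.$$

In each term of the sum, convolve with $\kappa_k$ first and use (3.5). The remaining kernels are probability densities, so they do not increase the uniform norm. By (3.12),

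$$|Y_k-\bar\kappa_k*(pG)|\le C\ell^{-1/2}R_k.\tag{3.13}$$

Since $|pG|\le2$, the induction is complete.

Next, $\bar\kappa_0(t)=\kappa_0(t)\,\mathbb E[e^{\gamma_0Z};Z\le t]$, where $Z$ is a sum of independent exponential variables with rates $2^i\gamma_0$, $1\le i\le k_-$. We have $\mathbb Ee^{\gamma_0Z}\le\prod_{i\ge1}(1-2^{-i})^{-1}<4$ and $\mathbb EZ\le h/8$. With Markov's inequality this gives

$$\bar\kappa_0\le4\kappa_0\ \text{ everywhere},\qquad \bar\kappa_0\ge\kappa_0/2\ \text{ on }[0.3h,\infty).\tag{3.14}$$

*Step 5: the tree.* Every cell at a level $k\ge0$ satisfies

$$|Y_c-\kappa*(qF)|\le C\ell^{-1/2},\qquad 0\le q\le2,\qquad|F|\le1.$$

For $k=0$ this is (3.13), with $(\kappa,q,F)=(\bar\kappa_0,p,G)$. For $k\ge1$ it follows from (3.4), (3.5) and (3.10), with $(\kappa,q,F)=(\kappa_k,q_c,F_c)$.

Fix $j$, let $c=c(k,j)$, and measure time by $s=(t-T_j)/h_k$. We prove by induction on $k\ge0$ that

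$$\phi(Y_c)=\theta_j\quad\text{for }2\le s\le4,\tag{3.15}$$

and that for $k=k_+$ this holds for all $s\ge2$ up to time $T$. In either case $s\le9$.

Between $T_j$ and the time considered, (3.6) shows that $(\tau-4jh)/h_k$ is within $0.1$ of $s$. So the only gate of this cell that can be nonzero is $\chi_{k,j}$. It vanishes unless $1\le s\le2$, and it equals $1$ for $1.3\le s\le1.7$.

For $k\ge1$, the window $1\le s\le2$ is exactly the window (3.15) of the parent. Thus $F=\theta_j\chi_{k,j}$ between $T_j$ and the time considered. For $k=0$ the same identity follows from the definition of $G$.

We now bound $\theta_j\,\kappa*(qF)$ from below. Times before $T_j$ contribute at least $-8e^{-8s}$, and later times contribute nonnegatively. By (3.9), (3.11) and (3.14), the window $[1.3,1.7]$ contributes at least $\frac12\gamma_ke^{-8(s-1.3)}\cdot0.2h_k$. Therefore

$$\theta_jY_c\ge(0.8e^{10.4}-8)e^{-8s}-C\ell^{-1/2}\ge e^{-72}.$$

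This proves the claim. Since $T_j+2h_{k_+}\le7T/9$ for every $j$, the proposition follows. ∎

We can now prove the first main result.

**Theorem 3.3.** *There are $c,d_0>0$, depending only on $T$ and $\lambda$, such that for $d\ge d_0$, $\eta\le T/20$ and $d^{-1/2}\ln^4d\le\varepsilon\le1/10$,*

$$N(d,\varepsilon,\eta)\ge\exp\big(c\,\varepsilon^2d/\ln^5d\big).$$

*The bound holds for the single known dynamics (3.1), with $b=0$ and $g=0$, even if trajectories are free. It also holds for returning, with probability at least $2/3$, a feedback policy that is $\eta$-optimal from the origin.*

**Proof.** For $r=0$ the optimal value is $0$. For $r=r_\theta$, Proposition 3.2 and (3.3) give
$$u^*\ge0.9\cdot\frac{2T}9-\frac T{50}>\frac T6.$$

Run an algorithm with at most $N$ queries on $r=0$. The supports of the $r_\theta$ are disjoint. So, for a uniformly random $\theta$, the algorithm queries the support of $r_\theta$ with probability at most $N2^{-m}$. Outside this event, its runs on $0$ and on $r_\theta$ coincide when we use the same seed and trajectory noise. One output cannot be accurate for both problems. Hence $N2^{-m}\ge1/3$.

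For policies, note that $\sum_\theta r_\theta\le1$ and $\mathcal H\le0$. A given policy therefore earns at least $T/10$ for at most ten values of $\theta$. The same comparison gives $(N+10)2^{-m}\ge2/3$.

Finally, $m\ge c\varepsilon^2d/\ln^5d$. ∎

**Remark 3.4.** The example is time homogeneous, so it also covers the infinite-horizon problem of [11, §6] with any fixed discount rate $\rho>0$. Build it with $T=1/\rho$. The discounted value is $0$ for $r=0$. For $r=r_\theta$ it is at least
$$\big[0.9(e^{-7/9}-e^{-1})-0.02\big]/\rho>0.06/\rho.$$
The same lower bound for learning the value follows, at accuracy $1/(50\rho)$.

## 4 Matching Upper Bounds

We now consider an arbitrary problem satisfying Assumption 2.1. Constants may also depend on the accuracy $\eta$. We use two standard inequalities for matrices $\Sigma,\Sigma'$ between $\frac12I_d$ and $2I_d$:

$$
\begin{gathered}
|\Sigma^{1/2}-\Sigma'^{1/2}|^2\le\tfrac12|\Sigma-\Sigma'|^2,\\
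d_{TV}\big(\mathcal N(y,\Sigma),\mathcal N(y',\Sigma')\big)\le C\big(|y-y'|+|\Sigma-\Sigma'|\big).
\end{gathered}\tag{4.1}
$$

### 4.1 Time discretization and coupling

Let $K\in[d^4,2d^4)$ be a power of two, and put $\Delta t=T/K$ and $t_k=k\Delta t$. Let $\Pi$ be the set of densities that are constant on each of $K$ equal subintervals of $A$. On $\Pi$ we have $|\mathcal H|\le\ln K$. Write $b_k,r_k,\sigma_k$ for $\tilde b,\tilde r,\tilde\Sigma^{1/2}$ at time $t_k$.

A *controlled chain* is an adapted sequence $(Y_k,\pi_k)$ in $\mathbb R^d\times\Pi$, on any filtered space, such that
$$Y_{k+1}=Y_k+b_k(Y_k,\pi_k)\Delta t+\sigma_k(Y_k,\pi_k)\Delta B_{k+1}.$$
Here $\Delta B_{k+1}\sim\mathcal N(0,\Delta tI_d)$ is independent of the past. The payoff
$$\mathcal J(Y,\pi)=g(Y_K)+\sum_{k<K}\big[r_k(Y_k,\pi_k)+\lambda\mathcal H(\pi_k)\big]\Delta t$$
is bounded by $C\ln d$. On bounded Borel functions define

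$$
\begin{aligned}
S_kV(x)&=\sup_{\pi\in\Pi}\big\{[r_k(x,\pi)+\lambda\mathcal H(\pi)]\Delta t+\mathbb EV\big(x+b_k(x,\pi)\Delta t+\sigma_k(x,\pi)\Delta B\big)\big\},\\
P_kV(x)&=\mathbb EV\big(x+\Sigma_0(t_k,x)^{1/2}\Delta B\big).
\end{aligned}
$$

Both operators are $1$-Lipschitz in $\|\cdot\|_0$, and $\|S_kV\|_0\le\|V\|_0+\Delta t$. By dynamic programming, $V_k=S_k\cdots S_{K-1}g$ is the optimal value of the chain.

For $I=[t_i,t_j]$, put $S_I=S_i\cdots S_{j-1}$, $P_I=P_i\cdots P_{j-1}$, and $\Phi_I=S_I-P_I$. For one step we write $\Phi_k=S_k-P_k$.

The next lemma is a discrete form of generalized coupling: a feedback drift keeps two processes close, and a change of measure removes it. See [10, 15] for this method, and [13] for related entropy bounds between diffusions.

**Lemma 4.1.** *Let $(\hat b_k,\hat\sigma_k)$ be discretized coefficients of a problem satisfying Assumption 2.1. On $I=[t_i,t_j]$, let*
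$$Y_{k+1}=Y_k+\beta_k\Delta t+\Gamma_k\Delta B_{k+1},$$
*where $\beta_k,\Gamma_k$ are bounded and adapted. Suppose that, for adapted $\pi_k\in\Pi$,*
$$\mathbb E|\beta_k-\hat b_k(Y_k,\pi_k)|^2\le\delta_1^2,\qquad\mathbb E|\Gamma_k-\hat\sigma_k(Y_k,\pi_k)|^2\le\delta_2^2.$$
*Then there are an adapted $Z$ with $Z_i=Y_i$ and a probability $\mathbb Q$ under which $(Z,\pi)$ is a controlled chain for $(\hat b,\hat\sigma)$. Moreover,*
$$
\begin{gathered}
\mathbb E|Y_k-Z_k|^2\le8\delta_2^2\min\{1/(4d),\,(j+1-k)\Delta t\},\\
d_{TV}(\mathbb P,\mathbb Q)^2\le C\big[|I|\delta_1^2+(d|I|+\ln d)\delta_2^2\big].
\end{gathered}
$$

**Proof.** Let $\varrho_k=\max\{4d\Delta t,\,1/(j+1-k)\}$. For $k<j$ we have $\varrho_k\le1/2$ and $1/\varrho_{k+1}\ge1/\varrho_k-1$. Define
$$Z_{k+1}=Z_k+\beta_k\Delta t+\varrho_k(Y_k-Z_k)+\hat\sigma_k(Z_k,\pi_k)\Delta B_{k+1}.$$
By (4.1), $|\hat\sigma_k(x,\pi)-\hat\sigma_k(y,\pi)|^2\le\frac d2|x-y|^2$. So $e_k=\mathbb E|Y_k-Z_k|^2$ satisfies
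$$e_{k+1}\le\big[(1-\varrho_k)^2+d\Delta t\big]e_k+2\delta_2^2\Delta t.$$
If $e_k\le8\delta_2^2\Delta t/\varrho_k$, the right side is at most
$$8\delta_2^2\Delta t\big(1/\varrho_k-2+\varrho_k+\tfrac14+\tfrac14\big)\le8\delta_2^2\Delta t/\varrho_{k+1}.$$
This proves the first estimate by induction.

Put $v_k=[\beta_k-\hat b_k(Z_k,\pi_k)]\Delta t+\varrho_k(Y_k-Z_k)$. Let $\mathbb Q$ be the Girsanov measure under which $\Delta B_{k+1}+\hat\sigma_k(Z_k,\pi_k)^{-1}v_k$ are Brownian increments. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\sum_k\frac{\mathbb E|v_k|^2}{\Delta t}\le C|I|\delta_1^2+C\delta_2^2\sum_k\varrho_k.$$
Since $\sum_k\varrho_k\le4d|I|+C\ln d$, Pinsker's inequality gives the second estimate. ∎

A direct Gronwall argument would bound the discretization error only with a factor $e^{Cd}$. The next estimate, proved in the Appendix, avoids this factor.

**Proposition 4.2.** $|u^*-V_0(0)|\le Cd^{-1/2}\ln d$.

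The coupling also shows that control has little effect on short windows.

**Lemma 4.3.** *Even if $b,r$ are replaced by arbitrary Borel functions bounded by $1$, the operator $\Phi_I$ is Lipschitz in $\|\cdot\|_0$ with constant*
$$C\sqrt{|I|(1+\varepsilon^2d)+\varepsilon^2\ln d}.$$

**Proof.** Let $I=[t_i,t_j]$. The value $\Phi_IV(x)$ is the supremum, over controlled chains started at $x$, of the expected running payoff plus $\mathbb EV(Y_j)-P_IV(x)$. It therefore suffices to bound $|\mathbb Ef(Y_j)-P_If(x)|$ for every such chain and every $\|f\|_0\le1$.

Apply Lemma 4.1 with $\hat b=0$, $\hat\sigma=\Sigma_0^{1/2}$, $\delta_1=1$ and $\delta_2=\varepsilon$. At $k=j-1$ it gives $\mathbb E|Y_k-Z_k|\le4\varepsilon\sqrt{\Delta t}$. Comparing the last Gaussian steps by (4.1), we get
$$
\begin{aligned}
|\mathbb Ef(Y_j)-\mathbb EP_kf(Z_k)|&\le C\,\mathbb E\big[\sqrt{\Delta t}+\varepsilon+(\Delta t^{-1/2}+\sqrt d)|Y_k-Z_k|\big]\\
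&\le C(\sqrt{\Delta t}+\varepsilon).
\end{aligned}
$$
Since $\mathbb E^{\mathbb Q}P_kf(Z_k)=P_If(x)$, the total variation estimate of Lemma 4.1 finishes the proof. ∎

### 4.2 From data to operators

Call $(t_k,x,a)$ a *node* if $x\in d^{-2}\mathbb Z^d$ and $a\in A\cap d^{-1}\mathbb Z$. Attach to each node an independent experiment of $d^{11}$ queries. It records $r$ and estimates $b$ by the average of $(X_{t_{k+1}}-x)/\Delta t$, projected onto the unit ball.

The average has bias at most $C\sqrt{d\Delta t}$. Each centered coordinate of a sample is sub-Gaussian with variance proxy $C/\Delta t$. Hence the error is at most $C/d$, except with probability $e^{-d^3}$. In the exceptional case we call the node *bad*.

Extend the estimates to all $(t_k,x,a)$ by using a nearest node. For the analysis only, replace the drift estimate by the true $b$ wherever that node is bad. This gives Borel coefficients $\bar b,\bar r$ that are bounded by $1$ and lie within $C/d$ of $b,r$. By Girsanov's theorem and Pinsker's inequality,

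$$\text{replacing }(b,r)\text{ by }(\bar b,\bar r)\text{ changes }V_0(0)\text{ by at most }C(\ln d)/d.\tag{4.2}$$

An algorithm runs an experiment only when it is needed. Reading the coefficients at one pair $(t_k,x)$, for all actions, costs at most $d^{13}$ queries. If $Q$ such pairs are chosen independently of the experiments, the values read are those of $\bar b,\bar r$, except with probability $Q(d+1)e^{-d^3}$. It therefore suffices to design procedures that can read arbitrary Borel coefficients bounded by $1$.

Let $F$ be an operator defined on a ball $\{\|V\|_0\le R\}$, possibly depending on these coefficients. We call $F$ *$(\delta,Q)$-computable* if there is a Borel procedure with the following properties.

- From $x$ and a random seed alone, it chooses at most $Q$ points at which to read $V$ or the coefficients.
- For each fixed $x$, $V$ and coefficients, it returns $FV(x)$ within $\delta$, except with probability $Qe^{-d^2}$.

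The following rules are proved in the Appendix.

**Lemma 4.4.** *(i) If $R$ and $1/\delta$ are at most a fixed power of $d$, then $P_I$ and $\Phi_k$ are $(\delta,d^C)$-computable.*

*(ii) Let $F$ be $(\delta,Q)$-computable and $F'$ be $(\delta',Q')$-computable. On a common domain, $F+F'$ is $(\delta+\delta',Q+Q')$-computable. If $F$ is $\Lambda$-Lipschitz and $F'$ maps into the domain of $F$, then $FF'$ is $(\delta+\Lambda\delta',2QQ')$-computable.*

### 4.3 The algorithms

**Theorem 4.5.** *Fix $T,\lambda,\eta>0$. For all sufficiently large $d$:*

*(i) $N(d,\varepsilon,\eta)\le\exp(Cd\ln d)$ for every $\varepsilon\le1/10$;*

*(ii) $N(d,d^{-\nu},\eta)\le\exp(d^{1-2\nu+o(1)})$ for each fixed $\nu\in(0,1/2]$;*

*(iii) $N(d,\varepsilon,\eta)\le d^C$ for every $\varepsilon\le d^{-1/2}\ln^{-2}d$.*

**Proof.** By Proposition 4.2 and (4.2), it suffices to compute $V_0(0)$ for the coefficients $\bar b,\bar r$ within $\eta/2$.

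(i) By Doob's inequality, every controlled chain started at $0$ leaves the ball of radius $d$ with probability at most $C/d$. Setting the drift and running reward to zero outside this ball therefore changes the value by at most $C(\ln d)/d$. Run the $\exp(Cd\ln d)$ experiments needed inside the ball, and solve the resulting known problem.

(ii) Fix $\mu\in(0,\nu)$; constants in this part may depend on $\mu$ and $\nu$. By Lemma 4.3 there is a power of two $W\le Cd^{1-2\nu+2\mu}$ such that $\Phi_I$ is $d^{-\mu}$-Lipschitz whenever $|I|\le T/W$.

For $I$ ending at time $t$, we consider $S_I$ and $\Phi_I$ on the ball of radius $1+T-t$. These domains are compatible with composition. With $R=1+T$, we have $\|\Phi_IV\|_0\le2R$.

Put $n_0=\lceil15/\mu\rceil$ and $\delta_*=d^{-\mu n_0}$. Let $Q_*=d^C$ be the cost in Lemma 4.4(i) for accuracy $\delta_*$ and radius $2R$. Consider a dyadic interval $I$ with $2^j$ steps and $|I|\le T/W$. We claim that, for $0\le n\le n_0$, the operator $\Phi_I$ is $(\delta_{j,n},Q_{j,n})$-computable, where

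$$\delta_{j,n}=2R\,5^jd^{-\mu n},\qquad Q_{j,n}=\tfrac16(6Q_*)^{(j+1)^n}.$$

For $n=0$, return zero. For $j=0$, use Lemma 4.4(i). Otherwise split $I$ into its first half $I'$ and second half $I''$. The identity $S_I=S_{I'}S_{I''}$ gives

$$\Phi_I=P_{I'}\Phi_{I''}+\Phi_{I'}\big(P_{I''}+\Phi_{I''}\big).$$

Compute the last occurrence of $\Phi_{I''}$ with index $n-1$, and the other two occurrences of $\Phi$ with index $n$. By Lemma 4.4(ii), the error is at most
$$\delta_*+2\delta_{j-1,n}+d^{-\mu}(\delta_*+\delta_{j-1,n-1})\le5\delta_{j-1,n}=\delta_{j,n}.$$
The cost is at most $6Q_{j-1,n}Q_{j-1,n-1}\le Q_{j,n}$, because $j^n+j^{n-1}\le(j+1)^n$. This proves the claim.

Since $2^j\le2d^4$, we have $\delta_{j,n_0}\le Cd^{-5}$. Now compose the $1$-Lipschitz operators $S_I=P_I+\Phi_I$ over the $W$ windows of length $T/W$. The total error is at most $CWd^{-5}$, and the total cost $Q$ satisfies
$$\ln Q\le Cd^{1-2\nu+2\mu}(\ln d)^{n_0+1}=o(d^2).$$
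Thus the error and the failure probability both tend to zero. As $\mu$ is arbitrarily small, (ii) follows.

(iii) Before estimating the coefficients, replace $\Sigma$ by $\Sigma_0$ in the discrete problem. Apply Lemma 4.1 in both directions, with $\delta_1=0$ and $\delta_2=\varepsilon$. It shows that the value changes by at most $C\varepsilon\sqrt d\ln d\le C/\ln d$. Then use (4.2) as before.

Every controlled one-step law now has $\chi^2$-divergence at most $e^{2\Delta t}-1\le3\Delta t$ from the reference law. Writing $\operatorname{Var}_kf=P_k(f^2)-(P_kf)^2$, the Cauchy–Schwarz inequality gives

$$|\Phi_kV-\Phi_kV'|^2\le3\Delta t\operatorname{Var}_k(V-V'),\qquad|\Phi_k0|\le\Delta t.\tag{4.3}$$

We use the usual Picard iteration for a discrete backward equation, as in [2]. Set $V^0_k=0$, $V_K^{n+1}=g$, and
$$V_k^{n+1}=P_kV_{k+1}^{n+1}+\Phi_kV_{k+1}^n.$$
Let $\mathcal X$ be the chain with kernels $P_k$, started at $0$. Put
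$$a_k^n=\mathbb E|(V_k^n-V_k)(\mathcal X_k)|^2,\qquad v_k^n=\mathbb E\operatorname{Var}_k(V_{k+1}^n-V_{k+1})(\mathcal X_k).$$
Young's inequality and (4.3) yield
$$a_k^{n+1}\le(1+6\Delta t)\big(a_{k+1}^{n+1}-v_k^{n+1}+\tfrac12v_k^n\big).$$
With $s_n=\sum_k(1+6\Delta t)^{k+1}v_k^n$, summation gives $a_0^{n+1}+s_{n+1}\le s_n/2$.

To bound $s_0$, use $\|V_k\|_0\le R$ and (4.3) to obtain
$$v_k^0\le\mathbb EV_{k+1}^2(\mathcal X_{k+1})-\mathbb EV_k^2(\mathcal X_k)+2R\Big(\Delta t+\sqrt{3\Delta t\,v_k^0}\Big).$$
So $v=\sum_kv_k^0$ satisfies $v\le R^2+2RT+2R\sqrt{3Tv}$, and $s_0\le C$. Hence $|V_0^n(0)-V_0(0)|\le\eta/4$ for some $n$ independent of $d$.

Finally,
$$V_k^{n+1}=P_{[t_k,T]}\,g+\sum_{i=k}^{K-1}P_{[t_k,t_i]}\Phi_iV_{i+1}^n.$$
Each $\Phi_i$ is $2$-Lipschitz, and for fixed $n$ the iterates are bounded by a power of $d$. Compute every operator in this formula with accuracy $\delta=(5K)^{-n}\eta/4$. By Lemma 4.4, the error after $n$ iterations is at most $(5K)^n\delta=\eta/4$, and the cost is $d^C$. ∎

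## 5 Conclusions

In the data model of [11], a volatility control of size $\varepsilon$ has query complexity governed by $\varepsilon^2d$. Drift control can be learned to fixed accuracy with polynomially many queries, and this remains true for volatility controls slightly smaller than $d^{-1/2}$. Slightly above this size, one controlled variance makes polynomial cost impossible. A scalable extension of [11, Theorem 6.4] with fixed $\varepsilon$ must therefore assume more than Assumption 2.1, whatever method it uses to estimate the Hessian.

We have not optimized the logarithmic factors, and the constants in the construction are very large. The exact behavior near $\varepsilon=d^{-1/2}$ remains open, as does the optimal joint dependence on dimension and accuracy.

## 6 Appendix

### 6.1 Proof of Proposition 4.2

*Upper bound on $u^*$.* Take any continuous-time control $\pi$, with state $X$. On $[t_k,t_{k+1}]$, let $\beta_k$ and $C_k$ be the time averages of $\tilde b$ and $\tilde\Sigma$. Let $\pi_k\in\Pi$ be obtained by averaging $\pi$ over this time interval and over each subinterval of $A$. Let $U_k$ consist of $(\beta_k,C_k,\pi_k)$ and the path of $X$ on the interval.

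Concavity of $\mathcal H$ and Assumption 2.1 give

$$J(\pi)\le\mathbb E\mathcal J\big((X_{t_k}),(\pi_k)\big)+C\sqrt{d\Delta t}.\tag{6.1}$$

Also, for every $y\in\mathbb R^d$,

$$|\beta_k-b_k(y,\pi_k)|+\|C_k-\sigma_k^2(y,\pi_k)\|\le C\sqrt{\Delta t}+2\sup_{t_k\le t\le t_{k+1}}|X_t-y|.\tag{6.2}$$

The difficulty is that $C_k$ depends on the noise of step $k$. We remove this dependence by completing the quadratic variation, a device familiar from martingale central limit theory [5].

Let $M_k=X_{t_{k+1}}-X_{t_k}-\beta_k\Delta t$. Let $\rho_k=(2I_d-C_k)^{1/2}\xi_k$, where the $\xi_k\sim\mathcal N(0,\Delta tI_d)$ are independent of each other and of everything else. For $z\in\mathbb R^d$, the exponential martingale identity gives
$$\mathbb E\big[e^{iz\cdot(M_k+\rho_k)}\mid\mathcal F_{t_k}\big]=e^{-\Delta t|z|^2}\,\mathbb E\big[e^{iz\cdot M_k+\frac{\Delta t}2z^\top C_kz}\mid\mathcal F_{t_k}\big]=e^{-\Delta t|z|^2}.$$
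Thus $M_k+\rho_k\sim\mathcal N(0,2\Delta tI_d)$, independently of $U_0,\dots,U_{k-1}$.

We now rebuild these variables on a new space, in a different order. Start with $\zeta_0\sim\mathcal N(0,2\Delta tI_d)$. At stage $k$:

1. Draw $(U_k,\rho_k)$ from its conditional law given $U_0,\dots,U_{k-1}$ and $M_k+\rho_k=\zeta_k$. The draws made so far generate the $k$-th $\sigma$-field.
2. Draw an independent $\Delta B_{k+1}\sim\mathcal N(0,\Delta tI_d)$, and put $\zeta_{k+1}=\rho_k+C_k^{1/2}\Delta B_{k+1}$.

Suppose that $(U_0,\dots,U_{k-1})$ has its original law and that $\zeta_k\sim\mathcal N(0,2\Delta tI_d)$ is independent of it. Then $(U_0,\dots,U_k,\rho_k)$ has its original law. Given $U_0,\dots,U_k$, the two terms of $\zeta_{k+1}$ are independent centered Gaussians whose covariances add up to $2\Delta tI_d$. So the same statement holds at stage $k+1$.

The adapted process $Y_k=X_{t_k}+\zeta_k-\zeta_0$ satisfies
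$$Y_{k+1}=Y_k+\beta_k\Delta t+C_k^{1/2}\Delta B_{k+1},\qquad\mathbb E|Y_k-X_{t_k}|^2\le8d\Delta t.$$
By (6.2) and (4.1), Lemma 4.1 applies on $[0,T]$ with the true coefficients, $\delta_1^2\le Cd\Delta t$ and $\delta_2^2\le Cd^2\Delta t$. It gives $\mathbb E|Y_k-Z_k|^2\le Cd\Delta t$ and $d_{TV}(\mathbb P,\mathbb Q)\le Cd^{-1/2}$. With (6.1) and $|\mathcal J|\le C\ln d$, we obtain
$$J(\pi)\le\mathbb E^{\mathbb Q}\mathcal J(Z,\pi)+Cd^{-1/2}\ln d\le V_0(0)+Cd^{-1/2}\ln d.$$

*Lower bound on $u^*$.* Take an optimal Markov chain $(Y_k,\pi_k)$ driven by a Brownian motion $B$. Extend it to continuous time by freezing its coefficients and control on each step. Let $Z_0=0$ and
$$dZ=\big[\tilde b(t,Z,\pi)+4d(Y-Z)\big]dt+\tilde\Sigma(t,Z,\pi)^{1/2}dB.$$
By Itô's formula and (4.1), $e(t)=\mathbb E|Y_t-Z_t|^2$ satisfies
$$e'(t)\le(-8d+d+3)\,e(t)+Cd^2\Delta t.$$
Hence $e\le Cd\Delta t$, and the energy $\int_0^T|4d(Y-Z)|^2dt$ has mean at most $C/d$.

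Switch off the added drift when its energy reaches $1$. This changes $Z$ only on an event of probability at most $C/d$, and it makes Novikov's condition hold. Girsanov's theorem then gives a measure $\mathbb Q$ under which $(Z,\pi)$ is an admissible continuous-time pair. Pinsker's inequality gives $d_{TV}(\mathbb P,\mathbb Q)\le Cd^{-1/2}$. The payoffs are bounded by $C\ln d$, so $V_0(0)\le u^*+Cd^{-1/2}\ln d$. ∎

### 6.2 Proof of Lemma 4.4

(i) For $P_I$, simulate the known reference chain and use Hoeffding's inequality. It remains to compute $S_kV(x)$.

The set $\Pi$ is a simplex in $[0,K]^K$. By (4.1), the expression maximized in $S_k$ is $\frac12$-Hölder in $\pi$, with a constant polynomial in $d$. At the cost of an error $\delta/4$, we may therefore restrict the supremum to a fixed net of size $\exp(d^C)$.

Read the coefficients at $(t_k,x)$. Then read $V$ at independent samples from $\mathcal N(x,\Delta t\,\Sigma_0(t_k,x))$. For each $\pi$, put $D=\Sigma_0^{-1/2}\tilde\Sigma_1\Sigma_0^{-1/2}$ and $y=\sqrt{\Delta t}\,\Sigma_0^{-1/2}b_k$. Since $|D|\le1/5$, the likelihood ratio of the controlled law has second moment
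$$\det(I_d-D^2)^{-1/2}\exp\big(y^\top(I_d-D)^{-1}y\big)\le C.$$
Thus the importance-weighted samples have variance at most $CR^2$.

Average them in groups of size $C(1+R^2/\delta^2)$, and take the median of $n$ group averages. By Chebyshev's and Hoeffding's inequalities, the error exceeds $\delta/4$ with probability at most $e^{-cn}$. A polynomial $n$ permits a union bound over the net.

(ii) The rule for sums is immediate. For the composition, use one seed for all evaluations of $F'V$, and an independent seed for $F$. Let $\hat V$ be the output of the inner procedure, truncated to lie in the domain of $F$. Define $V^\circ=\hat V$ where $|\hat V-F'V|\le\delta'$, and $V^\circ=F'V$ elsewhere.

Given the inner seed, $V^\circ$ is a fixed Borel function. So the outer procedure applied to $V^\circ$ returns $FF'V(x)$ within $\delta+\Lambda\delta'$, except with probability $Qe^{-d^2}$.

Given the outer seed, the points read by the outer procedure are fixed. So $\hat V=V^\circ$ at all of them, except with probability $QQ'e^{-d^2}$. At most $Q+QQ'\le2QQ'$ points are read in total, and they depend only on $x$ and the seeds. ∎

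## References

[1] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437.

[2] C. Bender and R. Denk. A forward scheme for backward SDEs. *Stochastic Process. Appl.* 117, 2007.

[3] C.-S. Chow and J. N. Tsitsiklis. The complexity of dynamic programming. *J. Complexity* 5, 1989.

[4] S. Deng, J. Wang, X. Yu, and J. Zhang. Policy iteration convergence for exploratory stochastic control with controlled diffusion. arXiv:2612.40236.

[5] A. Dvoretzky. Asymptotic normality for sums of dependent random variables. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.*, vol. 2, 1972.

[6] J.-B. Grill, O. D. Domingues, P. Ménard, R. Munos, and M. Valko. Planning in entropy-regularized Markov decision processes and games. *NeurIPS*, 2019.

[7] M. Hutzenthaler and T. A. Nguyen. Full history recursive multilevel Picard approximations suffer from the curse of dimensionality for the Hamilton–Jacobi–Bellman equation of a stochastic control problem. arXiv:2506.23969.

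[8] Y. Jia, D. Ouyang, H. Pham, and X. Y. Zhou. A zeroth-order deep learning method for fully nonlinear parabolic partial differential equations with unknown coefficients. arXiv:2606.24999.

[9] M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning* 49, 2002.

[10] A. Kulik and M. Scheutzow. Well-posedness, stability, and sensitivities for stochastic delay equations: a generalized coupling approach. arXiv:1808.06050.

[11] J. Ma, G. Wang, J. Zhang, and X. Y. Zhou. Learning to solve stochastic controls with unknown drifts and running rewards: theory, algorithms and convergence. arXiv:2609.14972.

[12] M. Meunier, C. Reisinger, and Y. Zhang. Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo. arXiv:2503.21224.

[13] P. Ren and F.-Y. Wang. Bi-coupling method and applications. arXiv:2302.13500.

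[14] H. V. Tran, Z. Wang, and Y. P. Zhang. Policy iteration for exploratory Hamilton–Jacobi–Bellman equations. arXiv:2406.00612.

[15] A. Ustimenko and A. Beznosikov. Ito diffusion approximation of universal Ito chains for sampling, optimization and boosting. arXiv:2310.06081.

[16] H. Wang, T. Zariphopoulou, and X. Y. Zhou. Reinforcement learning in continuous time and space: a stochastic control approach. *J. Mach. Learn. Res.* 21, 2020.

[17] The cost of solving a discounted Bellman equation at one state. arXiv:2612.24076.

[18] Polynomial tractability through nonlinear Monte Carlo: gradient dependent semilinear heat equations can be solved without the curse of dimensionality. arXiv:2612.44687.
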